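# A Short Analysis of Online Passive-Aggressive Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the mistake bound of Lu, Zhao and Hoi (2016) for Passive-Aggressive Active (PAA) learning. On a mistake, the query probability is at least the reciprocal of the hinge loss, and a query reduces the squared distance to a separator in proportion to the squared loss. Multiplying these two facts proves the theorem. The argument needs no rescaled comparator and no separate accounting for correct predictions of low confidence. It also removes the factor $(\delta+1)^2/(4\delta)$ from the original bound, leaving the optimal constant. The quadratic soft-margin and multi-class bounds follow with the same improvement. A second short computation gives the linear soft-margin and cost-sensitive bounds with their original constants.

**Keywords** Online learning · Active learning · Passive-aggressive · Mistake bounds

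## 1 Introduction

An online active learner must classify every instance in a stream, but it sees only the labels it asks for. Its mistakes count whether or not it finds out about them. An analysis therefore has to pay for unobserved mistakes out of the progress made on queried rounds.

Lu et al. (2016) did this for the PAA algorithm, which queries an instance of score $p$ with probability $\delta/(\delta+|p|)$ and then makes a Passive-Aggressive update. Their main result, Theorem 1 of that paper, concerns instances of norm at most $R$ that a vector $\mathbf u$ classifies with zero hinge loss. For every $\delta\ge1$, it bounds the expected total hinge loss on mistaken rounds, and hence the expected number of mistakes, by

$$\frac{R^2}{4}\Big(\delta+\frac1\delta+2\Big)\|\mathbf u\|^2. \tag{1}$$

Their proof starts from a four-case lemma about the distance to a rescaled comparator $\alpha\mathbf u$. It keeps one sum for mistakes and another for correct predictions with positive loss. It then tunes $\alpha$ so that the first sum contains the factor $\delta+|p|$, which cancels the denominator of the query probability, and checks that the second sum is nonnegative.

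We observe that exact cancellation is unnecessary. On a mistake the hinge loss equals $1+|p|$, and the query probability is at least $1/(1+|p|)$ for every $\delta\ge1$. So $\delta$ can be eliminated before the update is examined, and what remains is Pythagoras' theorem. This yields the bound $R^2\|\mathbf u\|^2$, which is never larger than (1).

Section 2 discusses earlier work. Section 3 proves the main theorem and the other binary bounds. Sections 4 and 5 cover multi-class and cost-sensitive classification. Section 6 examines sharpness, and Section 7 concludes.

## 2 Related work

Three lines of research bear on our argument.

### 2.1 Online learning

Solving linear inequalities by projecting onto a violated constraint goes back to Agmon (1954) and Motzkin and Schoenberg (1954). The Passive-Aggressive (PA) algorithms of Crammer et al. (2006) use this step for online classification. Inequality (4) below is the step behind their squared-loss bound, and we reprove it in full.

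Two other classical devices appear in the soft-margin proofs. One is the comparison of a norm with an inner product, as in Novikoff (1962). The other is the addition of a new coordinate for each example (Freund and Schapire 1999), whose connection with PA-II was noted by Crammer et al. (2006).

### 2.2 Online active learning

Cesa-Bianchi et al. (2006) analysed the query rule $\delta/(\delta+|p|)$ for the Perceptron. The rescaled comparator comes from their work, as does the step, which we keep, of replacing a query indicator by its conditional mean. Lu et al. (2014, 2016) carried that method over to PA updates. The algorithm is reviewed by Hoi et al. (2018) and Cacciarelli and Kulahci (2023). We know of no earlier simplification of its analysis.

The closest later work is that of Raj and Bach (2022). They combine the same query rule with constant-step gradient descent on the squared hinge loss, for i.i.d. data. They bound the query probability times the hinge loss from above, and the query probability times the margin gap to a separator from below. Our Lemma 1 is an estimate of this kind. Haimovich et al. (2024) generalize their conditions and also study importance-weighted Polyak steps. These results concern other updates and do not state (1). Our contribution is to notice that, for PAA, one such estimate reduces the active bound to the classical projection inequality.

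### 2.3 Cost-sensitive classification

Zhao and Hoi (2013) and Lu et al. (2016) treat imbalanced classes by requiring a larger margin on the rare class. We recover the bounds of the latter paper without improving them.

## 3 Passive-Aggressive Active learning

### 3.1 Problem formulation and background review

Fix examples $(\mathbf x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ with $\|\mathbf x_t\|\le R$ for $t=1,\dots,T$. Sums over $t$ run through this range. Put $\mathbf z_t=y_t\mathbf x_t$, so that the hinge loss of a vector $\mathbf u$ is $\ell_t(\mathbf u)=\max(0,1-\mathbf u\cdot\mathbf z_t)$.

In round $t$ the learner holds $\mathbf w_t$, computes $p_t=\mathbf w_t\cdot\mathbf x_t$ and predicts $\operatorname{sign}(p_t)$. Let $M_t\in\{0,1\}$ indicate a mistake, and let $h_t=\ell_t(\mathbf w_t)$ be the learner's loss. On a mistake, $h_t=1+|p_t|$.

### 3.2 The PAA algorithms

The learner starts at $\mathbf w_1=\mathbf 0$. It queries the label ($Z_t=1$) with probability $q_t=\delta/(\delta+|p_t|)$, and otherwise $Z_t=0$. The update is

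$$\mathbf w_{t+1}=\mathbf w_t+Z_t\tau_t\mathbf z_t,\qquad 
\tau_t=\begin{cases}h_t/\|\mathbf z_t\|^2 & \text{(PAA)},\\ \min\{C,\;h_t/\|\mathbf z_t\|^2\} & \text{(PAA-I)},\\ h_t/\big(\|\mathbf z_t\|^2+\tfrac1{2C}\big) & \text{(PAA-II)},\end{cases} \tag{2}$$

where $C>0$. If $\mathbf z_t=\mathbf 0$, PAA-I takes $\tau_t=C$. Our results for PAA assume separability, which excludes this case.

We define $h_t$, $\tau_t$ and $M_t$ on every round, queried or not. Like $q_t$, they are determined by $Z_1,\dots,Z_{t-1}$. For any quantity $X$ so determined, conditioning gives

$$\mathbb E[Z_tX]=\mathbb E[q_tX]. \tag{3}$$

### 3.3 Analysis of mistake bounds for the PAA algorithms

The main theorem uses only one property of the query rule.

**Lemma 1** *If $\delta\ge1$, then $M_t\le q_th_t$ for every $t$.*

*Proof* The right side is nonnegative, and on a mistake $1/q_t=1+|p_t|/\delta\le1+|p_t|=h_t$. □

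**Theorem 1** *Suppose that $\delta\ge1$ and that $\ell_t(\mathbf u)=0$ for all $t$. Then PAA satisfies*

$$\mathbb E\sum_t M_t\;\le\;\mathbb E\sum_t M_th_t\;\le\;R^2\|\mathbf u\|^2.$$

*Proof* The first inequality holds because $h_t\ge1$ on mistakes. If $h_t>0$, then $(\mathbf u-\mathbf w_t)\cdot\mathbf z_t\ge h_t=\tau_t\|\mathbf z_t\|^2$, so

$$\|\mathbf u-\mathbf w_t\|^2-\|\mathbf u-\mathbf w_{t+1}\|^2=Z_t\tau_t\big(2(\mathbf u-\mathbf w_t)\cdot\mathbf z_t-h_t\big)\ge Z_t\tau_th_t\ge \frac{Z_th_t^2}{R^2}. \tag{4}$$

If $h_t=0$, every member of (4) is zero. Applying Lemma 1, then (3), then the telescoping sum of (4), we get

$$\mathbb E\sum_t M_th_t\;\le\;\mathbb E\sum_t q_th_t^2\;=\;\mathbb E\sum_t Z_th_t^2\;\le\;R^2\|\mathbf u\|^2. \qquad\square$$

*Remark* Since $\delta+1/\delta\ge2$, this proves (1) for every $\delta\ge1$. The improvement is strict when $\delta>1$.

We turn to data that need not be separable. For PAA-I, a larger $\delta$ lowers the coefficient of the comparator's loss, so we keep $\delta$ in the calculation.

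**Theorem 2** *Suppose that $\delta\ge1$. For any $\mathbf u\in\mathbb R^d$, put $L=\sum_t\ell_t(\mathbf u)$ and $K=\max\{1/C,R^2\}$. Then PAA-I satisfies*

$$\mathbb E\sum_t M_t\le\frac K\delta\Big\{\Big(\frac{\delta+1}2\Big)^2\|\mathbf u\|^2+(\delta+1)CL\Big\}.$$

*Proof* Let $\mathbf v=\mathbf w_{T+1}=\sum_tZ_t\tau_t\mathbf z_t$ and $S=\sum_tZ_t\tau_t$. When $\tau_t>0$ we have $\mathbf w_t\cdot\mathbf z_t=1-h_t$ and $\tau_t\|\mathbf z_t\|^2\le h_t$. Hence $\|\mathbf w_{t+1}\|^2-\|\mathbf w_t\|^2\le Z_t\tau_t(2-h_t)$ on every round. Also $\mathbf u\cdot\mathbf z_t\ge1-\ell_t(\mathbf u)$ and $\tau_t\le C$. Summing gives

$$\sum_tZ_t\tau_th_t\le2S-\|\mathbf v\|^2,\qquad S\le\mathbf u\cdot\mathbf v+CL. \tag{5}$$

Combining these and completing the square,

$$(\delta-1)S+\sum_tZ_t\tau_th_t\le(\delta+1)(\mathbf u\cdot\mathbf v+CL)-\|\mathbf v\|^2\le\Big(\frac{\delta+1}2\Big)^2\|\mathbf u\|^2+(\delta+1)CL. \tag{6}$$

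By (3), the left side has expectation $\mathbb E\sum_t\tau_tq_t(\delta-1+h_t)$. Every summand is nonnegative. On a mistake the summand equals $\delta\tau_t$, which is at least $\delta/K$. □

*Remark* This is Theorem 2 of Lu et al. (2016), with the same constants. Here the gain is one of presentation: the proof rearranges their computation in Novikoff's form and avoids their lemma.

The bound for PAA-II is a special case of Theorem 1.

**Theorem 3** *Suppose that $\delta\ge1$. For any $\mathbf u\in\mathbb R^d$, PAA-II satisfies*

$$\mathbb E\sum_t M_t\le\mathbb E\sum_t M_th_t\le\Big(R^2+\frac1{2C}\Big)\Big(\|\mathbf u\|^2+2C\sum_t\ell_t(\mathbf u)^2\Big).$$

*Proof* Let $\mathbf e_1,\dots,\mathbf e_T$ be the standard basis of $\mathbb R^T$, and set

$$\mathbf x_t'=\Big(\mathbf x_t,\frac{\mathbf e_t}{\sqrt{2C}}\Big),\qquad \mathbf u'=\Big(\mathbf u,\sqrt{2C}\sum_ty_t\ell_t(\mathbf u)\mathbf e_t\Big).$$

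Then $y_t\mathbf u'\cdot\mathbf x_t'=\mathbf u\cdot\mathbf z_t+\ell_t(\mathbf u)\ge1$. Run PAA on the examples $(\mathbf x_t',y_t)$. At the start of round $t$ its weight on $\mathbf e_t$ is still zero, so its score depends only on the first $d$ coordinates. Its step size is $h_t/(\|\mathbf x_t\|^2+\frac1{2C})$. The first $d$ coordinates therefore perform PAA-II, with the same predictions, losses and query probabilities. Apply Theorem 1 with $\mathbf u'$. □

*Remark* Theorem 3 of Lu et al. (2016) bounds $\mathbb E\sum_tM_t$ by $(\delta+1)^2/(4\delta)$ times our right side.

Rules that request fewer labels change only the constant in Lemma 1.

**Theorem 4** *Suppose that $\ell_t(\mathbf u)=0$ for all $t$. Then PAA satisfies $\mathbb E\sum_tM_t\le\mathbb E\sum_tM_th_t\le cR^2\|\mathbf u\|^2$ in each of the following cases:*

*(a) $q_t=\delta/(\delta+1+|p_t|)$ with $\delta>0$, and $c=1+1/\delta$;*

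*(b) $q_t=\delta/(\delta+|p_t|)$ with $0<\delta<1$, and $c=1/\delta$.*

*Proof* On a mistake, $1/q_t=1+h_t/\delta\le ch_t$ in case (a), and $1/q_t=(\delta+|p_t|)/\delta\le ch_t$ in case (b). Use $M_t\le cq_th_t$ in the last display of the proof of Theorem 1. □

*Remark* Case (a) improves Theorem 4 of Lu et al. (2016), where the constant is $1+1/\delta+\delta/4$.

## 4 Extension to multi-class online classification

### 4.1 Problem formulation and algorithm

Now $y_t\in\{1,\dots,k\}$. A classifier $\mathbf u=(\mathbf u^1,\dots,\mathbf u^k)\in\mathbb R^{kd}$ has loss

$$\ell_t(\mathbf u)=\max\Big(0,\,1-\min_{r\ne y_t}(\mathbf u^{y_t}-\mathbf u^r)\cdot\mathbf x_t\Big).$$

The MPAA algorithm predicts a class of highest score $\mathbf w_t^r\cdot\mathbf x_t$. It queries with probability $q_t=\delta/(\delta+p_t)$, where $p_t$ is the gap between the two highest scores.

Let $s_t$ be a class of highest score among those other than $y_t$. Let $\mathbf z_t\in\mathbb R^{kd}$ have $\mathbf x_t$ in block $y_t$, $-\mathbf x_t$ in block $s_t$, and zeros elsewhere. Then $h_t=\ell_t(\mathbf w_t)=\max(0,1-\mathbf w_t\cdot\mathbf z_t)$, and the MPAA update is the PAA case of (2).

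### 4.2 Analysis of the mistake bound

**Theorem 5** *Suppose that $\delta\ge1$ and that $\ell_t(\mathbf u)=0$ for all $t$. Then MPAA satisfies*

$$\mathbb E\sum_tM_t\le\mathbb E\sum_tM_th_t\le2R^2\sum_{r=1}^k\|\mathbf u^r\|^2.$$

*Proof* On a mistake, $s_t$ has the highest score and $y_t$ has at most the second highest. So $h_t\ge1+p_t\ge1/q_t$, and Lemma 1 still holds. The vector $\mathbf z_t$ is determined by $Z_1,\dots,Z_{t-1}$, and it satisfies $\mathbf u\cdot\mathbf z_t\ge1$ and $\|\mathbf z_t\|^2\le2R^2$. The proof of Theorem 1 therefore applies with $2R^2$ in place of $R^2$. □

*Remark* Theorem 5 of Lu et al. (2016) has the extra factor $(\delta+1)^2/(4\delta)$. Its statement prints $\delta\le1$, while its algorithm and proof require $\delta\ge1$. Section 6 confirms that the printed condition is a misprint.

## 5 Extension to cost-sensitive online classification

### 5.1 Problem formulation and algorithm

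Return to binary labels and assume $\|\mathbf x_t\|=1$. The rare positive class has weight $\rho\ge1$. Put $\rho_t=\rho$ if $y_t=+1$ and $\rho_t=1$ otherwise. The CSPAA algorithm is PAA-I with the loss $\ell_t(\mathbf u)=\max(0,\rho_t-\mathbf u\cdot\mathbf z_t)$. As in the proof of Lu et al. (2016, Theorem 6), we take $\delta\ge1$.

### 5.2 Analysis of the weighted mistake bound

**Theorem 6** *Suppose that $\delta\ge1$ and $C\ge\rho\ge1$. For any $\mathbf u\in\mathbb R^d$, CSPAA satisfies*

$$\mathbb E\sum_t\rho_tM_t\le\frac1\delta\Big\{\Big(\frac{\delta+1}2\Big)^2\|\mathbf u\|^2+(\delta+1)C\sum_t\ell_t(\mathbf u)\Big\}.$$

*Proof* We now have $\|\mathbf w_{t+1}\|^2-\|\mathbf w_t\|^2\le Z_t\tau_t(2\rho_t-h_t)$ and $\mathbf u\cdot\mathbf z_t\ge\rho_t-\ell_t(\mathbf u)$. So (5) and (6) hold with $S=\sum_tZ_t\tau_t\rho_t$. The left side of (6) has expectation $\mathbb E\sum_t\tau_tq_t((\delta-1)\rho_t+h_t)$, and every summand is nonnegative. On a mistake, $h_t=\rho_t+|p_t|$ and $\tau_t\ge\rho_t$, so the summand is at least $\rho_tq_t(\delta\rho_t+|p_t|)\ge\delta\rho_t$. □

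*Remark* Theorems 7 and 8 of Lu et al. (2016) follow by substitution. Suppose there are $T_p$ positive and $T_n$ negative examples. For weights $\eta_p+\eta_n=1$ and $\rho=\eta_pT_n/(\eta_nT_p)$, the weighted sum of sensitivity and specificity is $1-(\eta_n/T_n)\sum_t\rho_tM_t$. For error costs $c_p,c_n$ and $\rho=c_p/c_n$, the total cost is $c_n\sum_t\rho_tM_t$.

## 6 Sharpness of the bounds

The following proposition shows that the short proof loses nothing in the worst case. None of the preceding results depends on it.

**Proposition 1** *Let $q_t=\delta/(\delta+|p_t|)$.*

*(a) For each $\delta>0$, the least $c$ such that PAA satisfies $\mathbb E\sum_tM_th_t\le cR^2\|\mathbf u\|^2$ for all sequences and all zero-loss $\mathbf u$ is $\max\{1,1/\delta\}$.*

*(b) For each $\delta\ge1$, equality can hold in Theorem 2.*

The examples are given in the Appendix.

*Remark* With two classes, MPAA is PAA applied to $\mathbf w_t^1-\mathbf w_t^2$, and a binary separator $\mathbf u$ corresponds to $(\mathbf u/2,-\mathbf u/2)$. The multi-class bound of Lu et al. then becomes (1). For $\delta<1$ its constant $(\delta+1)^2/(4\delta)$ is below $1/\delta$, so by part (a) the loss-weighted bound fails in that range.

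## 7 Conclusions

The PAA mistake bound is the product of two elementary inequalities: $M_t\le q_th_t$ for the query rule, and the projection inequality for the update. Keeping them apart shortens the proof and gives the optimal constant. The same argument covers PAA-II, the multi-class algorithm and rules that query less often. For PAA-I and its cost-sensitive version, a Perceptron-style computation recovers the known bounds.

## Appendix: Proof of Proposition 1

The upper bounds are Theorems 1, 2 and 4(b), so only the examples are needed.

*The case $\delta\ge1$.* Take $\operatorname{sign}(0)=+1$; under the opposite convention, negate the labels and comparators. Present $\mathbf x_t=\mathbf e_t\in\mathbb R^T$ with $y_t=-1$, so that $R=1$. Every round has $p_t=0$ and $M_t=h_t=1$. The vector $\mathbf u=-\sum_t\mathbf e_t$ gives equality in Theorem 1. With $C=1$ and $\mathbf u=-\frac2{\delta+1}\sum_t\mathbf e_t$, the bound of Theorem 2 equals $(T+(\delta-1)T)/\delta=T$.

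*The case $\delta<1$.* Let $n$ be large, $\theta=\pi/(2n)$, $\mathbf u=(1,0)$ and $R=1/\sin\theta$. Define

$$\mathbf a_j=(1,\cot j\theta)\quad(1\le j\le n),\qquad \mathbf a_{n+1}=(1,-\cot\theta).$$

These vectors satisfy $\mathbf u\cdot\mathbf a_j=1$ and $\|\mathbf a_j\|\le R$. Present them in order with label $+1$, each repeated in a block of $N$ copies.

For $0\le j\le n$, put $\mathbf d_j=(\cos j\theta,-\sin j\theta)$ and $\mathbf v_j=\mathbf u-(\cos\theta)^j\mathbf d_j$, so that $\mathbf v_0=\mathbf 0$. For $1\le j\le n$, the loss of $\mathbf v_{j-1}$ on $\mathbf a_j$ is $(\cos\theta)^{j-1}\sin\theta/\sin j\theta>0$. A query therefore projects $\mathbf v_{j-1}$ onto the line

$$\{\mathbf w:\mathbf w\cdot\mathbf a_j=1\}=\mathbf u+\mathbb R\mathbf d_j.$$

Since $\mathbf d_{j-1}\cdot\mathbf d_j=\cos\theta$, the result is $\mathbf v_j$, and further copies of $\mathbf a_j$ change nothing. The query probabilities involved are positive and independent of $N$. So, with probability tending to one as $N\to\infty$, the learner enters the last block at $\mathbf v_n=(1,(\cos\theta)^n)$.

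Its score there is $1-h$, where $h=(\cos\theta)^n\cot\theta>1$. It makes a mistake of loss $h$ on every copy up to and including the first one queried. The expected number of these copies tends to $(\delta+h-1)/\delta$. Any valid constant thus satisfies

$$c\ge\frac{h(\delta+h-1)}{\delta R^2}.$$

As $n\to\infty$, we have $R\to\infty$ and $h/R=(\cos\theta)^{n+1}\to1$. Hence $c\ge1/\delta$. □
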